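\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\oF}{\mathbb F}
\newcommand{\oR}{\mathbb R}
\newcommand{\oC}{\mathbb C}
\newcommand{\oH}{\mathbb H}
\newcommand{\HH}{\mathcal H}
\newcommand{\SSS}{\mathcal S}
\newcommand{\gd}{\operatorname{gd}}
\newcommand{\gdm}{\operatorname{gd}^{\mathbb F}_m}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Om}{\Omega}

\title{Forbidden minors for bounded rank positive semidefinite
completions of block matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

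\begin{document}
\maketitle

\begin{abstract}
Consider partial Hermitian matrices over $\oF=\oR$, $\oC$ or $\oH$ made of
$m\times m$ blocks, where the known blocks are those indexed by the nodes and
the edges of a graph $G$. Let $\gdm(G)$ be the least $k$ such that each of them
that has a positive semidefinite completion has one of rank at most $k$.
Laurent and Varvitsiotis proved that $\gd^{\oR}_1(G)\le4$ if and only if $G$ has
no $K_5$ or $K_{2,2,2}$ minor. We extend their theorem to every block size and
to all three scalar domains. The same two minors characterize $\gdm(G)<5m$, and
below this threshold we find the exact value: it is $\lfloor 9m/2\rfloor$ if $G$
has the pentagonal prism as a minor, and otherwise $m$ times the order of a
largest complete minor. In particular, the prism is a third forbidden minor for
rank $4m$ as soon as $m\ge2$. The proof rests on a new general upper bound for
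the Gram dimension. For real scalar entries we also characterize, for every
$k$, the graphs on at most $k+3$ nodes with Gram dimension at most $k$.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with at least one node, let $m\ge1$, and let
$\oF$ be the reals $\oR$, the complex numbers $\oC$ or the quaternions $\oH$. We
consider Hermitian matrices $X=(X_{uv})_{u,v\in V}$ with blocks
$X_{uv}\in\oF^{m\times m}$. A \emph{$G$-partial block matrix} prescribes the
blocks with $u=v$ or $uv\in E$ and leaves the others open. If it can be
completed to a positive semidefinite (psd) matrix, we ask how small the rank of
a completion can be made.

\begin{definition}
The \emph{block Gram dimension} $\gdm(G)$ is the least integer $k$ such that
every $G$-partial block matrix with a psd completion has a psd completion of
rank at most $k$.
\end{definition}

The case $m=1$, $\oF=\oR$ is the Gram dimension $\gd(G)$ of Laurent and
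Varvitsiotis~\cite{LV}. Their main theorem states that the only forbidden minor
for $\gd(G)\le k$ is $K_{k+1}$ when $k\le3$, and that the forbidden minors for
$\gd(G)\le4$ are $K_5$ and $K_{2,2,2}$. The difficulty lies in two graphs of
tree-width four, the Wagner graph $V_8$ and the pentagonal prism
$C_5\times C_2$, both of which have Gram dimension four.

One might expect the block version to arise by multiplying all ranks by $m$.
This is true for $V_8$ but false for the prism, whose Gram dimension four turns
out to be $9/2$ rounded down. Write $\eta(G)$ for the largest $t$ such that
$K_t$ is a minor of $G$.

\begin{main}
Let $m\ge1$ and $\oF\in\{\oR,\oC,\oH\}$. Then $\gdm(G)<5m$ if and only if $G$
has no $K_5$ or $K_{2,2,2}$ minor. For every such graph,
\[
\gdm(G)=\begin{cases}
\lfloor 9m/2\rfloor&\text{if $G$ has a $C_5\times C_2$ minor,}\\
\eta(G)\,m&\text{otherwise.}
\end{cases}
\]
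\end{main}

This gives the minimal forbidden minors for $\gdm(G)\le k$ in the whole range
$m\le k<5m$:
\[
\begin{array}{l|l}
\text{range of }k&\text{minimal forbidden minors}\\ \hline
tm\le k<(t+1)m\quad(t=1,2,3)&K_{t+1}\\
4m\le k<\lfloor 9m/2\rfloor&K_5,\ K_{2,2,2},\ C_5\times C_2\\
\lfloor 9m/2\rfloor\le k<5m&K_5,\ K_{2,2,2}
\end{array}
\]
For $m=1$ the middle range is empty, and we obtain the theorem of~\cite{LV}
together with its complex and quaternionic analogues.

The theorem can also be read as a statement about the original parameter.
Indeed $\gd^{\oR}_m(G)=\gd(G\boxtimes K_m)$, where $G\boxtimes K_m$ arises from
$G$ by replacing nodes with $m$-cliques and edges with complete bipartite
graphs. Thus $\gd(V_8\boxtimes K_m)=4m$ and
$\gd((C_5\times C_2)\boxtimes K_m)=\lfloor9m/2\rfloor$, whereas the tree-width
bound gives $5m$ in both cases.

As an application, take a real or complex semidefinite program whose data
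matrices vanish on all blocks indexed by non-edges of $G$. Such programs arise
as relaxations of problems with one orthogonal or unitary $m\times m$ unknown
per node. If $G$ has no $K_5$ or $K_{2,2,2}$ minor and the optimum is attained,
then it is attained in rank at most $\lfloor9m/2\rfloor$, regardless of the
number of constraints.

Our second result concerns real scalar entries and arbitrary $k$. We decide
$\gd(G)\le k$ for all graphs with at most $k+3$ nodes, by a condition on the
circuits of the complement (Theorem~\ref{thm:small}). We deduce that the class
of graphs with $\gd(G)\le k$ has at least $k^{(1-o(1))k}$ minimal forbidden
minors.

The closest earlier work is~\cite{LV}. It was preceded by the characterizations
of 3-realizable graphs by Belk and Connelly~\cite{Belk,BC} and of graphs with
$\nu^=(G)\le4$ by van der Holst~\cite{H03}. The relation between $\gd$ and
$\nu^=$ is studied further in~\cite{LV2}, and Oba and Tanigawa~\cite{OT} treat a
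variant with inequality constraints. Rank bounds for sparse real and complex
semidefinite programs, obtained from dual matrices, appear in~\cite{MSFL}. Block
versions of other minimum rank problems are considered in~\cite{GW,HPRS}. We
know of no earlier version of the rank four theorem for blocks or for nonreal
scalars.

\subsubsection*{Contents of the paper.}
Section~\ref{sec:prelim} contains the lower bounds and reduces the Main Theorem
to upper bounds for $V_8$ and $C_5\times C_2$. In Section~\ref{sec:bound} we
prove the general upper bound and apply it to $V_8$. The prism is handled in
Section~\ref{sec:prism}. Section~\ref{sec:small} deals with graphs on $k+3$
nodes, and Section~\ref{sec:end} says what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic properties}

Fix $m$ and $\oF$. Vectors are columns, scalars act on the right, and ranks and
dimensions of subspaces are taken over $\oF$. The Hermitian matrices form a real
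Euclidean space with $\la X,Y\ra=\operatorname{Re}\tr(XY)$. We use the following
standard facts, which hold for all three choices of $\oF$.
\begin{itemize}
\item A matrix is psd of rank at most $k$ exactly when it equals $P^*P$ for some
$P$ with $k$ rows. Two such factors differ by a unitary matrix on the left.
\item If $X,\Om\succeq0$ then $\la X,\Om\ra\ge0$, with equality exactly when the
range of $X$ lies in $\ker\Om$.
\end{itemize}

For $S\subseteq V$, let $X[S]$ be the principal block submatrix indexed by $S$,
and let $N[S]$ consist of $S$ and all neighbors of its nodes. The support of a
vector $w=(w_v)_{v\in V}\in(\oF^m)^V$ is $\supp w=\{v: w_v\ne0\}$.

Let $\HH(G)$ be the space of Hermitian block matrices with $X_{uv}=0$ for all
distinct nonadjacent $u,v$, and let $\pi$ be the orthogonal projection onto it.
We identify $G$-partial block matrices with elements of $\HH(G)$ and put
$\SSS_+(G)=\{\pi(X):X\succeq0\}$. For $a\in\SSS_+(G)$, let $\gd(G,a)$ be the
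least rank of a psd completion. Equivalently, it is the least $k$ for which $a$
has a \emph{Gram representation} in $\oF^k$, that is, matrices
$P_v\in\oF^{k\times m}$ with $P_u^*P_v=a_{uv}$ whenever $u=v$ or $uv\in E$.
Since $\pi$ preserves the trace, a compactness argument shows that
\begin{equation}\label{eq:open}
\{a\in\SSS_+(G):\gd(G,a)>k\}\ \text{ is relatively open in }\SSS_+(G).
\end{equation}

A \emph{tree decomposition} of $G$ is a family of subsets of $V$, called bags,
indexed by the nodes of a tree, such that each edge lies in a bag and the bags
containing any given node form a nonempty subtree. The tree-width $\tw(G)$ is
the least possible size of a largest bag, minus one. The next two lemmas are
block versions of well-known facts~\cite{GJSW,LV}.

\begin{lemma}\label{lem:glue}
Let $X\succeq0$. If $G$ has a tree decomposition with $\rank X[B]\le k$ for each
bag $B$, then $\gd(G,\pi(X))\le k$.
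\end{lemma}

\begin{proof}
Factor each $X[B]$ in $\oF^k$. Root the tree and, moving away from the root,
multiply each factor by a unitary matrix so that it agrees with the factor of
the parent bag on their common nodes. Each node $v$ then receives the same
matrix $P_v$ from all its bags, and these matrices represent $\pi(X)$.
\end{proof}

\begin{lemma}\label{lem:minor}
The parameter $\gdm$ is minor monotone, its value on a clique sum is the maximum
of its values on the summands, and $\gdm(G)\le(\tw(G)+1)m$.
\end{lemma}

\begin{proof}
Deleting an edge or a node clearly does not increase $\gdm$. Given a Gram
representation for $G/uv$, assign the matrix of the contracted node to both $u$
and $v$. Any representation $(Q_x)$ of the resulting $G$-partial matrix
satisfies $(Q_u-Q_v)^*(Q_u-Q_v)=0$, so it descends to $G/uv$. For a clique sum,
representations of the two parts in $\oF^k$ have the same Gram matrix on the
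common clique and can be aligned there by a unitary matrix. The last assertion
follows from Lemma~\ref{lem:glue}.
\end{proof}

\subsection{Three lower bounds}

The prism $C_5\times C_2$ has nodes $x_i,y_i$, \emph{rim edges} $x_ix_{i+1}$ and
$y_iy_{i+1}$, and \emph{spokes} $x_iy_i$, with indices modulo 5.

\begin{lemma}\label{lem:lower}
We have $\gdm(K_t)=tm$, $\gdm(K_{2,2,2})\ge5m$ and
$\gdm(C_5\times C_2)\ge\lfloor9m/2\rfloor$.
\end{lemma}

\begin{proof}
For $K_t$, consider the identity matrix. In the other two cases we describe a
representation $(P_v)$ and bound the dimension of an arbitrary representation
$(Q_v)$ of the same partial matrix.

For $K_{2,2,2}$ we adapt the example of~\cite{LV}. Let the non-edges be $u_iv_i$
for $i=1,2,3$. Let the $5m$ columns of
$P_{u_1},P_{u_2},P_{v_1},P_{v_2},P_{v_3}$ be orthonormal, and set
$P_{u_3}=P_{u_1}+P_{u_2}$. As $u_1u_2u_3$ is a triangle,
$Q_{u_3}=Q_{u_1}+Q_{u_2}$. Each $v_i$ is adjacent to two of the $u_j$, so
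$Q_{v_i}^*Q_{u_j}=0$ for all $i,j$. Hence the columns of
$Q_{u_1},Q_{u_2},Q_{v_1},Q_{v_2},Q_{v_3}$ are orthonormal.

For the prism, put $\theta=4\pi/5$ and
\[
P_{x_i}=\begin{pmatrix}\cos(i\theta)I_m\\ \sin(i\theta)I_m\\0\end{pmatrix}.
\]
Let $n_1=n_3=\lceil m/2\rceil$ and $n_2=n_4=n_5=\lfloor m/2\rfloor$. Then
$n_{i-1}+n_i\le m$ and $\sum_in_i=\lfloor5m/2\rfloor$. Take $\lfloor5m/2\rfloor$
orthonormal vectors vanishing in the first $2m$ coordinates and split them into
sets $D_i$ of size $n_i$. The columns of $P_{y_i}$ are the vectors of
$D_{i-1}\cup D_i$, padded with zero columns. (This is the usual fractional
clique minor of $C_5$; compare~\cite{Fox}.)

The least eigenvalue of the adjacency matrix $A$ of $C_5$ is
$\lambda=2\cos\theta$, so $W=(A-\lambda I)\otimes I_m$ is psd. Write
$P=(P_{x_1},\dots,P_{x_5})$ and $Q=(Q_{x_1},\dots,Q_{x_5})$. We have $PW=0$, and
$W$ is supported on known blocks. Thus $\la W,Q^*Q\ra=\la W,P^*P\ra=0$, which
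gives
\[
Q_{x_{i-1}}+Q_{x_{i+1}}=\lambda Q_{x_i}\quad\text{for all }i.
\]
Consequently the columns of any two consecutive matrices $Q_{x_i},Q_{x_{i+1}}$
span the same space $T$. Their Gram matrix is known and nonsingular, so
$\dim T=2m$.

A vector $d\in D_i$ occurs as a column of both $P_{y_i}$ and $P_{y_{i+1}}$. The
corresponding columns of $Q_{y_i}$ and $Q_{y_{i+1}}$ are unit vectors with inner
product one, so they are the same vector $q_d$. Any two edges of $C_5$ share a
node or are joined by an edge, so the vectors $q_d$ are pairwise orthogonal.
Finally, the spokes $x_iy_i$ and $x_{i+1}y_{i+1}$ force $q_d\perp T$. The total
dimension is therefore at least $2m+\lfloor5m/2\rfloor=\lfloor9m/2\rfloor$.
\end{proof}

\subsection{Characterizing graphs with block Gram dimension below $5m$}

The graph $V_8$ has nodes $1,\dots,8$, with $i$ adjacent to $i\pm1$ and $i+4$
modulo 8. We rely on the same structural results as~\cite{LV}.

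\begin{theorem}\label{thm:structure}
\begin{enumerate}
\item[(i)] For $t\le3$, a graph with no $K_{t+1}$ minor has tree-width at most
$t-1$ \textup{(see~\cite{Du} for $t=3$)}.
\item[(ii)] \textup{\cite{APC}} The minor-minimal graphs of tree-width at least
four are $K_5$, $K_{2,2,2}$, $V_8$ and $C_5\times C_2$.
\item[(iii)] \textup{\cite{H96}} A graph with no $K_5$ or $K_{2,2,2}$ minor is a
subgraph of a graph built, by clique sums along at most two nodes, from graphs
of tree-width at most three and copies of $V_8$ and $C_5\times C_2$.
\end{enumerate}
\end{theorem}

In Theorems~\ref{thm:V8} and~\ref{thm:prism} we show that $\gdm(V_8)=4m$ and
$\gdm(C_5\times C_2)=\lfloor9m/2\rfloor$. Granting this, we can finish the
characterization.

\begin{proof}[Proof of the Main Theorem]
All lower bounds follow from Lemmas~\ref{lem:minor} and~\ref{lem:lower}. Let $G$
have no $K_5$ or $K_{2,2,2}$ minor. If $\eta(G)\le3$, the upper bound follows
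from Theorem~\ref{thm:structure}(i) and Lemma~\ref{lem:minor}.

If $\eta(G)=4$, put $k=\lfloor9m/2\rfloor$ when $G$ has a prism minor and $k=4m$
otherwise. Suppose that $\gdm(G)>k$, and take a minimal minor $M$ of $G$ with
$\gdm(M)>k$. By Lemma~\ref{lem:minor}, $\tw(M)\ge4$. Moreover $M$ is
3-connected, since otherwise it would be a subgraph of a clique sum of two of
its proper minors. Hence $M$ lies in a single summand in
Theorem~\ref{thm:structure}(iii). By part (ii), $M$ is $V_8$ or $C_5\times C_2$.
This contradicts Theorem~\ref{thm:V8} or Theorem~\ref{thm:prism}.
\end{proof}

\section{Bounding the block Gram dimension}\label{sec:bound}

The proofs in~\cite{Belk,LV} stretch a non-edge, which produces a stress matrix
on a larger graph, and then fold the stretched configuration. We also use stress
matrices and folding, but we move the partial matrix instead of a completion. A
counterexample is pushed into a smallest possible face of $\SSS_+(G)$, and this
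yields a stress matrix on $G$ itself.

\subsection{Critical stress matrices}

Let $\Om\in\HH(G)$ be psd. Put $R=\ker\Om$ and $\rho=\dim R$. For
$S\subseteq V$, define
\[
h(S)=\dim\{(w_v)_{v\in S}:w\in R\},\qquad
c(S)=\dim\{w\in R:\supp w\subseteq S\}.
\]
Any matrix $X$ with range in $R$ satisfies
\begin{equation}\label{eq:rank}
\rank X[S]\le h(S).
\end{equation}

\begin{definition}
A psd matrix $\Om\in\HH(G)$, possibly zero, is \emph{$k$-critical} if
\begin{enumerate}
\item[(C1)] $h(N[\supp w])>k$ for every nonzero $w\in R$, and
\item[(C2)] every tree decomposition of $G$ has a bag $B$ with $h(B)>k$.
\end{enumerate}
\end{definition}

Applied to the decomposition with a single bag, (C2) gives $\rho>k$.

\begin{theorem}\label{thm:critical}
Let $G$ be any graph and $k\ge1$. If $\gdm(G)>k$, then $\HH(G)$ contains a
$k$-critical matrix.
\end{theorem}

Faces of $\SSS_+(G)$ need not be exposed. To get around this we use the
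following extension of Straszewicz's theorem, in which a convex set counts as an
exposed face of itself.

\begin{theorem}[Asplund~\cite{As}]\label{thm:asplund}
Let $\Delta$ be a compact convex set in a finite-dimensional real space. Every
point in a face of $\Delta$ of dimension at most $j$ is a limit of points lying
in exposed faces of $\Delta$ of dimension at most $j$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Consider the compact convex set $\Delta=\{\pi(X):X\succeq0,\ \tr X=1\}$ and its
subset $U=\{a\in\Delta:\gd(G,a)>k\}$. The set $U$ is nonempty by assumption, and
relatively open by~\eqref{eq:open}. Let $j$ be the least dimension of a face of
$\Delta$ that meets $U$. By Theorem~\ref{thm:asplund}, some exposed face $\Phi$
of dimension at most $j$ meets $U$. By the choice of $j$, the relative boundary
of $\Phi$ is disjoint from $U$. Fix $a\in\Phi\cap U$.

Since the trace is constant on $\Delta$, there is $\Om\in\HH(G)$ such that
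$\la\Om,b\ra\ge0$ for all $b\in\Delta$, with equality exactly on $\Phi$. We have
$\la\Om,\pi(X)\ra=\la\Om,X\ra$ for all $X$. Hence $\Om\succeq0$, and a psd
matrix $X$ of trace one satisfies $\pi(X)\in\Phi$ if and only if its range lies
in $R=\ker\Om$.

In particular, \eqref{eq:rank} holds for every psd completion of $a$. If (C2)
failed, Lemma~\ref{lem:glue} would give $\gd(G,a)\le k$. So (C2) holds.

Suppose that (C1) fails for a unit vector $w\in R$, and put $A=\supp w$. The
point $b=\pi(ww^*)$ lies in $\Phi\setminus U$, so $b\ne a$. The ray from $b$
through $a$ leaves $\Phi$ at a relative boundary point $a'$, and
$a=(1-t)a'+tb$ with $0<t<1$. As $a'\notin U$, it has a psd completion $Y$ of
rank at most $k$. Then
\[
X=(1-t)Y+t\,ww^*
\]
is a psd completion of $a$. Since $w$ vanishes outside $A$, we have
$\rank X[V\setminus A]\le k$. By~\eqref{eq:rank}, we also have
$\rank X[N[A]]\le h(N[A])\le k$. The sets $V\setminus A$ and $N[A]$ are the two
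bags of a tree decomposition of $G$. Lemma~\ref{lem:glue} gives
$\gd(G,a)\le k$, a contradiction.
\end{proof}

\subsection{Useful lemmas}

Two node sets are \emph{separated} if they are disjoint and no edge joins them.
Part (iii) below is a standard tool in the study of psd matrices with a
prescribed pattern~\cite{CdV,H03}.

\begin{lemma}\label{lem:basic}
Let $\Om\in\HH(G)$ be psd, let $A,B,S\subseteq V$, and let $v\in V$.
\begin{enumerate}
\item[(i)] $\rho=h(S)+c(V\setminus S)$ and $h(S\cup\{v\})\le h(S)+m$.
Consequently $h(S)\le m|S|$ and $c(A)\le c(A\setminus\{v\})+m$.
\item[(ii)] $c(A)+c(B)\le c(A\cup B)+c(A\cap B)$.
\item[(iii)] If $A$ and $B$ are separated, then $c(A\cup B)=c(A)+c(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are dimension counts. For (iii), let $w\in R$ be supported in
$A\cup B$ and split it accordingly as $w'+w''$. Then
$0=w^*\Om w=(w')^*\Om w'+(w'')^*\Om w''$. Both terms are nonnegative, so
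$w',w''\in R$.
\end{proof}

We identify an edge with the set of its two ends. The next lemma says that
kernel vectors supported on an edge lower the value of $h$ on every set
containing that edge.

\begin{lemma}\label{lem:edge}
Let $G$ be cubic and triangle-free, and let $\Om$ be $k$-critical with
$k\ge4m$. Then $c(A)=0$ for every stable set $A$. Moreover, for every set $S$
and every edge $e\subseteq S$,
\begin{equation}\label{eq:edge}
h(S)\le m|S|-c(e).
\end{equation}
\end{lemma}

\begin{proof}
For each node $v$ we have $h(N[v])\le4m\le k$, so $c(\{v\})=0$ by (C1).
Lemma~\ref{lem:basic}(iii) extends this to stable sets.

By Lemma~\ref{lem:basic}(i), it suffices to prove~\eqref{eq:edge} for
$S=e=\{u,v\}$. Let $w\in R$ be supported in $e$, and write $w=w'+w''$ with $w'$
supported in $\{u\}$ and $w''$ in $\{v\}$. The vector $z=\Om w'=-\Om w''$ is
supported in $N[u]\cap N[v]=e$, and it is orthogonal to $R$. If $z=0$, then
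$w',w''\in R$, and so $w=0$ by the first part. Thus the vectors $z$ form a
subspace of $(\oF^m)^e$ of dimension $c(e)$ that is orthogonal to the
restriction of $R$ to $e$. This gives $c(e)+h(e)\le2m$.
\end{proof}

\subsection{The graph $V_8$ has block Gram dimension $4m$}

\begin{theorem}\label{thm:V8}
$\gdm(V_8)=4m$.
\end{theorem}

\begin{proof}
A $K_4$ minor gives the lower bound. If the upper bound fails,
Theorem~\ref{thm:critical} provides a $4m$-critical matrix, and $\rho>4m$.
Deleting $S=\{2,3,5,8\}$ from $V_8$ leaves the edge $\{6,7\}$ and the isolated
nodes $1$ and $4$. Lemmas~\ref{lem:basic} and~\ref{lem:edge} give
\[
\rho=h(S)+c(\{6,7\})\le4m-c(\{2,3\})+c(\{6,7\}).
\]
The same argument with all labels shifted by four gives
$\rho\le4m-c(\{6,7\})+c(\{2,3\})$. Adding the two inequalities, we get
$\rho\le4m$, a contradiction.
\end{proof}

Inequalities of a similar kind are used in index coding for Cayley graphs of
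cyclic groups~\cite{BKL}.

\section{The graph $C_5\times C_2$ has block Gram dimension
$\lfloor9m/2\rfloor$}\label{sec:prism}

\begin{theorem}\label{thm:prism}
$\gdm(C_5\times C_2)=\lfloor9m/2\rfloor$.
\end{theorem}

The lower bound is in Lemma~\ref{lem:lower}. For the rest of this section, let
$G=C_5\times C_2$ and $k=\lfloor9m/2\rfloor$, and suppose that $\Om$ is
$k$-critical. By Theorem~\ref{thm:critical}, it is enough to reach a
contradiction. Note that $k\ge4m$, so Lemma~\ref{lem:edge} applies, and that
every integer larger than $k$ is larger than $9m/2$. We may therefore write
\[
\rho=4m+s,\qquad s>m/2.
\]

\subsection{Additional lemmas}

\begin{lemma}\label{lem:s}
We have $s\le m$, and $c(e)<m/2$ for every edge $e$.
\end{lemma}

\begin{proof}
Deleting $\{x_3,x_5,y_1,y_2,y_4\}$ leaves the edge $x_1x_2$ and the isolated
nodes $x_4,y_3,y_5$. As for $V_8$, we obtain
$\rho\le5m-c(y_1y_2)+c(x_1x_2)$. Exchanging the roles of $x$ and $y$ and adding
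gives $\rho\le5m$.

By Theorem~\ref{thm:structure}(ii), $\tw(G/e)\le3$. Expanding the contracted
node gives a tree decomposition of $G$ in which each bag either has at most four
nodes, or has five nodes and contains $e$. By (C2), some bag has $h(B)>9m/2$.
This bag is of the second kind, so $9m/2<5m-c(e)$ by~\eqref{eq:edge}.
\end{proof}

Call a set $A$ \emph{null} if $c(A)=0$, and \emph{heavy} if $c(A)\ge s$.

\begin{lemma}\label{lem:six}
If $A$ and $B$ are separated and $|A|+|B|=6$, then one of them is null and the
other is heavy.
\end{lemma}

\begin{proof}
Four nodes lie outside $A\cup B$, so $c(A)+c(B)\ge\rho-4m=s$ by
Lemma~\ref{lem:basic}. It remains to show that one of the two sets is null.

Suppose not. A nonzero $w\in R$ supported in $A$ has
$N[\supp w]\subseteq V\setminus B$. So (C1) gives $h(V\setminus B)>9m/2$, that
is, $c(B)<s-m/2$. Likewise $c(A)<s-m/2$. Hence $s<2s-m$, which contradicts
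$s\le m$.
\end{proof}

\begin{lemma}\label{lem:stars}
Every edge is null, and $N[v]$ is heavy for every node $v$.
\end{lemma}

\begin{proof}
The rim edge $x_1x_2$ is separated from $N[y_4]=\{y_3,y_4,y_5,x_4\}$. The spoke
$x_1y_1$ is separated from $\{x_3,x_4,y_3,y_4\}$. No edge is heavy, by
Lemma~\ref{lem:s}. Now apply Lemma~\ref{lem:six} to these two pairs and to their
images under the automorphisms of $G$.
\end{proof}

\subsection{Paths on three nodes}

For each node, define two paths centered at it:
\[
L^{\pm}(x_i)=\{y_i,x_i,x_{i\pm1}\},\qquad
L^{\pm}(y_i)=\{x_i,y_i,y_{i\pm1}\}.
\]

\begin{lemma}\label{lem:paths}
Either all ten sets $L^+(v)$ are null, or all ten sets $L^-(v)$ are null.
\end{lemma}

\begin{proof}
Let $\tau$ be the automorphism $x_i\mapsto y_{i+3}$, $y_i\mapsto x_{i+3}$. It
permutes the ten nodes in a single cycle. The sets $L^+(y_3)=\{x_3,y_3,y_4\}$
and $L^-(x_1)=\{y_1,x_1,x_5\}$ are separated, and $\tau(y_3)=x_1$. Applying
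powers of $\tau$, we see that $L^+(v)$ and $L^-(\tau v)$ are separated for all
$v$. By Lemma~\ref{lem:six}, one set in each such pair is null and the other is
heavy.

The sets $L^+(v)$ and $L^-(v)$ meet in a spoke, which is null. Their union is
$N[v]$, and $N[v]\setminus\{v\}$ is stable, hence null. By
Lemma~\ref{lem:basic},
\[
c(L^+(v))+c(L^-(v))\le c(N[v])\le m<2s.
\]
So $L^+(v)$ and $L^-(v)$ are not both heavy.

If some $L^+(v)$ is null, then $L^-(\tau v)$ is heavy, and so $L^+(\tau v)$ is
null. Iterating, all the sets $L^+(v)$ are null. Otherwise all of them are
heavy, and then all the sets $L^-(v)$ are null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prism}]
The reflection $i\mapsto-i$ exchanges the two cases of Lemma~\ref{lem:paths}, so
we may assume that every $L^+(v)$ is null. Consider
\[
A=\{x_2,x_1,y_1,y_5\},\qquad B=N[x_1]=\{x_1,x_2,x_5,y_1\}.
\]
The set $A$ is separated from the stable set $\{x_4,y_3\}$, so it is heavy by
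Lemma~\ref{lem:six}. The set $B$ is heavy by Lemma~\ref{lem:stars}. On the other
hand, $A\cap B=L^+(x_1)$ is null. Also $(A\cup B)\setminus\{x_1\}$ is the union
of the separated null sets $\{x_2\}$ and $L^+(y_5)=\{x_5,y_5,y_1\}$.
Lemma~\ref{lem:basic} now gives
\[
2s\le c(A)+c(B)\le c(A\cup B)\le m,
\]
which contradicts $s>m/2$.
\end{proof}

\section{Graphs on $k+3$ nodes with Gram dimension at most $k$}
\label{sec:small}

In this section $m=1$ and $\oF=\oR$. Van der Holst's parameter $\nu^=(G)$ is the
largest corank of a psd matrix $\Om\in\HH(G)$ with the strong Arnold property:
the only symmetric $X$ with $\Om X=0$ and $\pi(X)=0$ is $X=0$. It is shown
in~\cite{LV} that $\nu^=(G)\le\gd(G)$. As in~\cite{KLV}, we treat large values
through vector labelings of the complement $H$ of $G$.

Call a node \emph{thin} if it has degree two in $H$. A circuit $C$ of $H$ is
\emph{bad} if it has no thin node, or if it has even length and some edge of $C$
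contains all thin nodes of $C$.

\begin{theorem}\label{thm:small}
For a graph $G$ on $n\ge3$ nodes with complement $H$, the following are
equivalent:
\begin{enumerate}
\item[(i)] $\gd(G)\ge n-2$;
\item[(ii)] $H$ has no bad circuit;
\item[(iii)] $\nu^=(G)\ge n-2$.
\end{enumerate}
If they hold, then $H$ has at most $2n$ edges.
\end{theorem}

Thus a graph on $k+3$ nodes has $\gd(G)\le k$ exactly when its complement has a
bad circuit. Smaller graphs are covered by adding isolated nodes, which does not
change $\gd$.

\begin{proof}
(i)$\Rightarrow$(ii). By~\eqref{eq:open}, there is $a$ with $\gd(G,a)\ge n-2$
that has a positive definite completion. Given real numbers $\gamma_{ij}$ for
$ij\in E(H)$, minimize $2\sum_{ij\in E(H)}\gamma_{ij}X_{ij}$ over the psd
completions of $a$. This program is strictly feasible and its feasible set is
compact. Duality gives an optimal $X$ and a psd matrix $W$ with $WX=0$ and
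$W_{ij}=\gamma_{ij}$ on $E(H)$. As $\rank X\ge n-2$, we have $\rank W\le2$. So
for every $\gamma$ there are vectors $u_i\in\oR^2$ with $u_i^Tu_j=\gamma_{ij}$
on $E(H)$.

Suppose that $C$ is a bad circuit. If $C$ is odd, set $\gamma=0$ on the edges of
$C$. If $C$ is even, pick an edge $e$ of $C$ containing all its thin nodes, and
set $\gamma=0$ on the other edges of $C$. Set $\gamma=1$ on all remaining edges
of $H$. Each node of $C$ lies on an edge with $\gamma=1$, so its vector is
nonzero. Along the edges with $\gamma=0$, the vectors therefore alternate
between two perpendicular lines. This is impossible on an odd circuit. On an
even circuit it makes the vectors at the ends of $e$ orthogonal, although
$\gamma_e=1$.

(ii)$\Rightarrow$(iii). Let $Z$ be a maximum stable set in the subgraph of $H$
induced by the thin nodes. Each component of this subgraph is either contained
in a given circuit $C$ or disjoint from it. So $Z\cap C$ is a largest stable set
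of thin nodes of $C$. By (ii), every circuit meets $Z$, and every even circuit
meets $Z$ at least twice. In particular $H-Z$ is a forest, and $H$ has at most
$2n$ edges.

For each tree of $H-Z$, choose an orthonormal basis of $\oR^2$, with no two
vectors from different bases parallel. Label the two color classes of the tree
with its two basis vectors, and set $u_z=0$ for $z\in Z$. The two neighbors of a
node $z\in Z$ have independent labels. Otherwise they would lie in the same
color class of one tree, giving an even circuit that meets $Z$ only in $z$.

The Gram matrix $\Om$ of the labels $u_i$ is psd, lies in $\HH(G)$ and has
corank at least $n-2$. Let $X$ be symmetric with $\Om X=0$ and $\pi(X)=0$. Then
$X$ is supported on $E(H)$ and $\sum_jX_{ij}u_j=0$ for all $i$. Taking $i\in Z$
shows that $X$ vanishes on all edges meeting $Z$. If $X\ne0$, its support is
thus a nonempty subforest of $H-Z$, and the equation fails at a leaf. So $\Om$
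has the strong Arnold property.

(iii)$\Rightarrow$(i) follows from $\nu^=(G)\le\gd(G)$.
\end{proof}

\begin{corollary}
As $k\to\infty$, the class of graphs with $\gd(G)\le k$ has at least
$k^{(1-o(1))k}$ minimal forbidden minors with at most $k+3$ nodes.
\end{corollary}

\begin{proof}
Put $n=k+3$ and $r=\lceil n/\log n\rceil$. Form a graph $H$ on $\{1,\dots,n\}$
by joining each node $i>r$ to two nodes of $\{1,\dots,r\}$. There are
$\binom r2^{n-r}=n^{(2-o(1))n}$ such labeled graphs. None has a bad circuit,
since each circuit contains two nonadjacent thin nodes. So the complement $G$ of
$H$ contains a minimal forbidden minor $M$, and $n-2\le|V(M)|\le n$. By
Theorem~\ref{thm:small}, the complement $\overline M$ has at most $2n$ edges.

In passing from $G$ to $M$, at least $n-4$ nodes are neither deleted nor merged.
The graph induced by $H$ on $n-4$ such nodes is isomorphic to a subgraph of
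$\overline M$. So $H$ is determined by $M$, the four other nodes, the edges at
those nodes, an injection into $V(M)$ and a subset of $E(\overline M)$. A given
$M$ therefore accounts for at most
$n^4\,2^{4n}\,n!\,2^{2n}=n^{(1+o(1))n}$ of the graphs $H$. The bound follows.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The proof of the Main Theorem does not use the scalar case, and it needs no
genericity assumption. For $m=1$ and $\oF=\oR$ it is a new and shorter proof of
the theorem of~\cite{LV}. By the inequalities established there, it also
reproves the hard directions of the theorems of Belk and Connelly and of van der
Holst.

We have not found the full list of forbidden minors for $\gd(G)\le5$, as
Theorem~\ref{thm:small} decides this inequality only for graphs with at most
eight nodes. Nor have we decided whether $\gd(G)=\nu^=(G)$ for all graphs.
Theorem~\ref{thm:critical} holds for every $k$ and may help with both problems.

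We end with a question suggested by the value $9/2$. Does $\gdm(G)/m$ converge
as $m\to\infty$ for every graph $G$, and is the limit always rational?

\end{document}
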